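\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sv}{\mathcal{S}_v}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\est}{\widehat{\mathrm{AC}}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of asymptotic normality for the\\ MCMC estimator of risk contributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence intervals for value-at-risk (VaR) contributions computed by Markov chain Monte Carlo (MCMC) rest on a central limit theorem (CLT).
For portfolios of pure losses, Koike and Minami obtained this theorem from the limit theory of uniformly ergodic Markov chains.
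We prove it directly, under the same conditions and for every initial state.
A single Taylor expansion gives the limit of the moment generating function of the normalized error.
Asymptotic normality, the formula for the asymptotic variance and strong consistency all follow from this limit.
The proof uses no martingales, regeneration or spectral theory, and it quotes no CLT or law of large numbers, even for independent variables.
\end{abstract}

\noindent\emph{Keywords:} VaR contributions; Markov chain Monte Carlo; Metropolis-Hastings algorithm; Central limit theorem; Poisson equation

\smallskip
\noindent\emph{JEL Classification:} C58, C63

\section{Introduction}

A financial institution that measures its economic capital by \emph{value-at-risk (VaR)} needs to know how much of that capital each exposure accounts for.
Under the Euler principle, the answer is the expected loss of the exposure given that the total loss equals its VaR; see Tasche (2001).
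Since this event has probability zero, Koike and Minami (2017) proposed sampling from the conditional distribution with the \emph{Metropolis-Hastings (MH) algorithm}.
Their main theorem, the first in their appendix A, gives three conditions under which the resulting estimator satisfies the \emph{central limit theorem (CLT)}.

Their proof checks a minorization condition and leaves the rest to general results.
Uniform ergodicity is taken from Mengersen and Tweedie (1996), and consistency from Nummelin (2002).
The CLT itself is that of Cogburn (1972), as quoted in Roberts and Rosenthal (2004, Theorem 23).
Several proofs of this last step are available.
Nagaev (1957) introduced the \emph{spectral method}, which perturbs the leading eigenvalue of the transition operator; see also Kontoyiannis and Meyn (2003) and Kloeckner (2017).
Bednorz et al.\ (2008) used \emph{regeneration} to reduce the problem to sums over excursions of the chain.
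The shortest route known to us is the \emph{martingale method} of Gordin and Lif\v{s}ic (1978), which solves the Poisson equation and then invokes the martingale CLT.
It is also the route taken in the recent work of Brown et al.\ (2026) and Cuny and Lin (2026).

In this paper, we prove the theorem of Koike and Minami in the way one proves the CLT for bounded independent variables.
We insert an explicit weight $w$, close to $1$, into the moment generating function of the partial sums.
Each step of the chain then multiplies this function by the same constant, up to a third-order error.
Taking the product over all steps finishes the proof.

The ingredients have a long history.
The minorization is that of Koike and Minami, and our derivation of it follows the argument for independent proposals in Tierney (1994) and Mengersen and Tweedie (1996).
Correcting a test function by solutions of Poisson equations is the \emph{perturbed test function method} of Kurtz (1973) and Papanicolaou et al.\ (1977); Pinsky (1968) had already treated the CLT for finite chains as a small-parameter problem.
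Moreover, $w$ is the second-order Taylor polynomial of the eigenfunction in Nagaev's method.
Our contribution is only the short argument assembled from these ideas, in which the eigenfunction never has to be constructed.

Section~\ref{sec:setup} recalls the allocation problem and the MH estimator.
Section~\ref{sec:proof} states and proves the theorem, and compares the proof with the existing ones.
Section~\ref{sec:conclusion} concludes.
Appendix~\ref{sec:unbounded}, which the main theorem does not need, extends the argument to unbounded functions.

\section{VaR contributions and their MCMC estimator}\label{sec:setup}

\subsection{Assumptions and setup}

Let $X=(X_1,\dots,X_d)$ be a vector of nonnegative losses with marginal distribution functions $F_j$, marginal densities $f_j$ and copula density $c$.
Its density on $\R_+^d$ is
\[
f_X(z)=c(F_1(z_1),\dots,F_d(z_d))\,f_1(z_1)\cdots f_d(z_d).
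\]
Write $S=X_1+\dots+X_d$, and let the constant $v>0$ be $\mathrm{VaR}_p(S)$ or an estimate of it.
The \emph{VaR contributions} are $\AC=\E[X\mid S=v]$.

Given $S=v$, the first $d-1$ losses lie in the simplex
\[
\Sv=\{x\in\R_+^{d-1}:x_1+\dots+x_{d-1}\le v\},
\]
and they determine the whole loss vector through the bounded map
\[
h(x)=(x_1,\dots,x_{d-1},\,v-x_1-\dots-x_{d-1})\T\in[0,v]^d .
\]
Their conditional density is $\pi(x)=f_X(h(x))/f_S(v)$ on $\Sv$ and zero elsewhere, where $f_S(v)=\int_{\Sv}f_X(h(x))\,\dd x$.
We also write $\pi$ for this distribution and $\pi(g)$ for the integral of $g$ with respect to it.
Thus $\AC=\pi(h)$.

\subsection{The MH estimator}

From a state $x\in\Sv$, the MH algorithm draws a candidate $y$ from a \emph{proposal density} $q(x,\cdot)$ and accepts it with probability
\[
\alpha(x,y)=\min\left\{1,\ \frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\}.
\]
Candidates outside $\Sv$ are always rejected.
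This defines a Markov chain $Y_0,Y_1,\dots$ on $\Sv$ with kernel
\[
K(x,\dd y)=q(x,y)\alpha(x,y)\,\dd y+r(x)\,\delta_x(\dd y),
\]
where $r(x)\ge0$ is the probability of rejection.
We write $Kg(x)=\int g(y)K(x,\dd y)$ and $\|g\|=\sup_{\Sv}|g|$.
Subscripts $x$ and $\pi$ indicate that $Y_0=x$ and $Y_0\sim\pi$, respectively.
The \emph{MH estimator} and its normalized error are
\[
\est_N=\frac1N\sum_{n=1}^N h(Y_n),\qquad W_N=\sqrt N\,(\est_N-\AC).
\]
The asymptotic variance to be established is
\begin{equation}\label{eq:Sigma}
\Sigma=\mathrm{Var}_\pi[h(Y_0)]+2\sum_{k=1}^\infty \mathrm{Cov}_\pi[h(Y_0),h(Y_k)].
\end{equation}
Normal distributions are allowed to be degenerate, as they must be here since the components of $h$ sum to $v$.

\section{The proposed proof}\label{sec:proof}

\subsection{Consistency and asymptotic normality}

Beyond elementary probability, we use only the \emph{continuity theorem} for moment generating functions: if $\xi_N$ and $\xi$ are random vectors in $\R^d$ and $\E[e^{a\T\xi_N}]\to\E[e^{a\T\xi}]$ for every $a\in\R^d$, all these expectations being finite, then $\xi_N\to\xi$ in distribution.
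This is due to Curtiss (1942) for $d=1$, and it extends to $d>1$ by the device of Cram\'er and Wold (1936).

\begin{theorem}[Koike and Minami 2017]\label{thm:main}
In the setting of section~\ref{sec:setup}, assume that
\begin{itemize}
\item[(C1)] $\epsilon:=\inf_{x,y\in\Sv}q(x,y)>0$;
\item[(C2)] each $f_j$ is positive and bounded on $[0,v]$; and
\item[(C3)] $c$ is positive and bounded on $F_1([0,v])\times\dots\times F_d([0,v])$.
\end{itemize}
Then the series \eqref{eq:Sigma} converges and, for every initial state $x\in\Sv$, as $N\to\infty$,
\[
\sqrt N\,(\est_N-\AC)\stackrel{d}{\longrightarrow}\mathcal N_d(0,\Sigma)
\qquad\text{and}\qquad
\est_N\to\AC\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the kernel.}
By (C2) and (C3), $0<\pi\le M$ on $\Sv$ for some constant $M$.
Hence, for $x,y\in\Sv$,
\begin{equation}\label{eq:minor}
\frac{q(x,y)\alpha(x,y)}{\pi(y)}
=\min\left\{\frac{q(x,y)}{\pi(y)},\ \frac{q(y,x)}{\pi(x)}\right\}
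\ge\frac{\epsilon}{M}=:\gamma>0 .
\end{equation}
The minimum is symmetric in $x$ and $y$, so the measure $\pi(\dd x)K(x,\dd y)$ is symmetric.
Thus $\pi$ is stationary, and the matrices in \eqref{eq:Sigma} are symmetric.
The inequality shows that $K(x,\cdot)-\gamma\pi$ is a nonnegative measure of mass $1-\gamma$.
Therefore
\begin{equation}\label{eq:contract}
\|Kg\|\le(1-\gamma)\|g\|\qquad\text{whenever }\pi(g)=0 .
\end{equation}
Since $\pi(Kg)=\pi(g)$, this bound can be iterated.
It follows that \eqref{eq:Sigma} converges, and that $Gg=\sum_{k\ge1}K^k(g-\pi(g))$ defines a linear map of the bounded measurable functions into themselves.
Shifting the index of summation gives
\begin{equation}\label{eq:poisson}
K(g+Gg)=Gg+\pi(g).
\end{equation}

\emph{Step 2: the moment generating function.}
Fix $a\in\R^d$, let $\theta=N^{-1/2}$, and set
\[
\varphi=a\T(h-\AC),\qquad
b=\tfrac12\varphi^2+\varphi\,G\varphi,\qquad
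u=\theta\varphi+\theta^2b,\qquad
w=1+Gu .
\]
Then $\pi(\varphi)=0$ and $\pi(b)=\frac12\pi(\varphi^2)+\sum_{k\ge1}\pi(\varphi K^k\varphi)=\frac12a\T\Sigma a$.
The functions $\varphi$, $b$, $G\varphi$ and $Gb$ are bounded and do not depend on $N$, so the $O$-terms below are uniform in the state and in the time index.
In particular $w=1+O(\theta)$, which is positive for large $N$.
By Taylor's formula,
\[
e^{\theta\varphi}w
=\bigl(1+\theta\varphi+\tfrac12\theta^2\varphi^2\bigr)\bigl(1+\theta\,G\varphi+\theta^2Gb\bigr)+O(\theta^3)
=1+u+Gu+O(\theta^3).
\]
Applying $K$, and using first \eqref{eq:poisson} and then $w=1+O(\theta)$, we get
\begin{equation}\label{eq:key}
K(e^{\theta\varphi}w)=w+\theta^2\pi(b)+O(\theta^3)=w\,\exp\{\theta^2\pi(b)+O(\theta^3)\}.
\end{equation}
Let $Z_n=\varphi(Y_1)+\dots+\varphi(Y_n)$ and $m_n=\E_x[e^{\theta Z_n}w(Y_n)]$.
By the Markov property, \eqref{eq:key} and the positivity of $w$,
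\[
m_{n+1}=\E_x\bigl[e^{\theta Z_n}K(e^{\theta\varphi}w)(Y_n)\bigr]=m_n\exp\{\theta^2\pi(b)+O(\theta^3)\}.
\]
Since $N\theta^2=1$, it follows that $m_N=w(x)\exp\{\pi(b)+O(\theta)\}$.
As $w=1+O(\theta)$ and $\theta Z_N=a\T W_N$, we conclude that
\begin{equation}\label{eq:mgf}
\E_x\bigl[e^{a\T W_N}\bigr]\longrightarrow\exp\bigl(\tfrac12a\T\Sigma a\bigr)\qquad\text{for every }a\in\R^d .
\end{equation}

\emph{Step 3: the conclusions.}
The Cauchy-Schwarz inequality gives $\E_x[e^{a\T W_N}]\,\E_x[e^{-a\T W_N}]\ge1$, so $a\T\Sigma a\ge0$ by \eqref{eq:mgf}.
The limit in \eqref{eq:mgf} is thus the moment generating function of $\mathcal N_d(0,\Sigma)$, and the continuity theorem yields the CLT.
Finally, take for $a$ the $j$th unit vector and its negative.
By \eqref{eq:mgf} and Markov's inequality, there is a constant $C$ such that
\[
\Prob_x\bigl(|\est_{N,j}-\AC_j|>\eta\bigr)\le Ce^{-\eta\sqrt N}\qquad\text{for all }\eta>0\text{ and }N\ge1 .
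\]
These bounds are summable in $N$, so $\est_N\to\AC$ a.s.\ by the Borel-Cantelli lemma.
\end{proof}

The role of the weight is easiest to see when it is absent.

\begin{example}
Suppose that $\pi$ is bounded away from zero on $\Sv$ and that $q(x,y)=\pi(y)$.
The samples are then independent, $G=0$ and $w=1$.
Equation \eqref{eq:key} becomes $\pi(e^{\theta\varphi})=\exp\{\frac12\theta^2\pi(\varphi^2)+O(\theta^3)\}$, and Step 2 is the textbook proof of the CLT.
For other proposals, the dependence between samples is absorbed entirely by $w$ and by the term $\varphi\,G\varphi$ in $b$.
\end{example}

\begin{remark}[Weaker conditions]
Apart from the positivity of $\pi$, conditions (C1)--(C3) enter only through \eqref{eq:minor}.
The proof is therefore unchanged if $\pi>0$ and $q(y,x)\ge\gamma\pi(x)$ on $\Sv$ for some $\gamma>0$.
This is the weaker condition that Koike and Minami suggest for copulas with lower tail dependence.
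Likewise, $h$ may be any bounded measurable function.
\end{remark}

\subsection{Advantages and disadvantages of the proof}

The argument of Koike and Minami ends at the minorization \eqref{eq:minor} and cites the remainder.
Table~\ref{tab:compare} lists what each method needs in order to prove that remainder.

\begin{table}[ht]
\centering
\caption{Steps from the minorization to the CLT with variance \eqref{eq:Sigma}. Every method also relies on a continuity theorem or a substitute for it, either directly or inside the CLT that it quotes.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{0.72\textwidth}}
\toprule
Method & Steps\\
\midrule
Regeneration & Split chain; moments of excursions; CLT for a random number of excursions; incomplete excursions; identification of the variance.\\[3pt]
Spectral & Spectral gap; perturbation theorem for the leading eigenvalue and its projection; bound on the remaining spectrum; expansion of the eigenvalue.\\[3pt]
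Martingale & The series $G$; martingale decomposition; law of large numbers for the conditional variances; martingale CLT; identification of the variance.\\[3pt]
This paper & The series $G$; the expansion \eqref{eq:key} and its iteration.\\
\bottomrule
\end{tabular}
\end{table}

The nearest competitor is the martingale method, with the martingale CLT proved by hand for bounded increments.
That proof also expands an exponential to second order and multiplies over time.
However, the factor it obtains at step $n$ involves the random conditional variance $V(Y_{n-1})$, where $V=K[(\varphi+G\varphi)^2]-(G\varphi)^2$.
One must then prove a law of large numbers for $V$, use it to remove the random factors from the expectation, and check that $\pi(V)=a\T\Sigma a$.
These three steps disappear in our proof.
The term $\theta^2Gb$ in $w$ makes the factor deterministic up to $O(\theta^3)$, and $2\pi(b)$ is the series for $a\T\Sigma a$ term by term.
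A second advantage is that the CLT and strong consistency come from the same limit \eqref{eq:mgf}, with no passage from a stationary chain to one started at a point.

On the other hand, the longer methods yield more than Theorem~\ref{thm:main} asserts.
The martingale method gives a functional CLT, and the spectral method gives Berry-Esseen bounds (Kloeckner 2017).
We prove neither.

\section{Concluding remarks}\label{sec:conclusion}

For pure losses, the consistency and asymptotic normality of the MH estimator of VaR contributions follow from a geometric series and one Taylor expansion.
The argument uses a minorization on the whole state space.
It therefore does not cover general models of profits and losses, which also lie outside the main theorem of Koike and Minami.
Adapting the weight $w$ to a drift condition would be a natural next step.

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
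\item Bednorz, W., \L{}atuszy\'nski, K. and Lata\l{}a, R., A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron. Commun. Probab.}, 2008, \textbf{13}, 85--98.
\item Brown, A., Rosenthal, J.S. and Zhou, Q., Markov chain CLTs: Resolving open problems. arXiv:2609.07819, 2026.
\item Cogburn, R., The central limit theorem for Markov processes. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~2, pp.~485--512, 1972.
\item Cram\'er, H. and Wold, H., Some theorems on distribution functions. \emph{J. London Math. Soc.}, 1936, \textbf{11}, 290--294.
\item Cuny, C. and Lin, M., Global central limit theorems for Markov chains with normal transition operators. arXiv:2610.02282, 2026.
\item Curtiss, J.H., A note on the theory of moment generating functions. \emph{Ann. Math. Statist.}, 1942, \textbf{13}, 430--433.
\item Gordin, M.I. and Lif\v{s}ic, B.A., The central limit theorem for stationary Markov processes. \emph{Soviet Math. Dokl.}, 1978, \textbf{19}, 392--394.
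\item Kloeckner, B., Effective limit theorems for Markov chains with a spectral gap. arXiv:1703.09623, 2017.
\item Koike, T. and Minami, M., Estimation of risk contributions with MCMC. arXiv:1702.03098, 2017.
\item Kontoyiannis, I. and Meyn, S.P., Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.}, 2003, \textbf{13}, 304--362.
\item Kurtz, T.G., A limit theorem for perturbed operator semigroups with applications to random evolutions. \emph{J. Funct. Anal.}, 1973, \textbf{12}, 55--67.
\item Mengersen, K.L. and Tweedie, R.L., Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.}, 1996, \textbf{24}, 101--121.
\item Meyn, S.P. and Tweedie, R.L., \emph{Markov Chains and Stochastic Stability}, 2nd ed., 2009 (Cambridge University Press: Cambridge).
\item Nagaev, S.V., Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.}, 1957, \textbf{2}, 378--406.
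\item Nummelin, E., MC's for MCMC'ists. \emph{Int. Stat. Rev.}, 2002, \textbf{70}, 215--240.
\item Papanicolaou, G.C., Stroock, D. and Varadhan, S.R.S., Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}, Duke Univ. Math. Ser. III, 1977.
\item Pinsky, M., Differential equations with a small parameter and the central limit theorem for functions defined on a finite Markov chain. \emph{Z. Wahrsch. Verw. Gebiete}, 1968, \textbf{9}, 101--111.
\item Roberts, G.O. and Rosenthal, J.S., General state space Markov chains and MCMC algorithms. \emph{Probab. Surv.}, 2004, \textbf{1}, 20--71.
\item Tasche, D., Conditional expectation as quantile derivative. arXiv:math/0104190, 2001.
\item Tierney, L., Markov chains for exploring posterior distributions. \emph{Ann. Statist.}, 1994, \textbf{22}, 1701--1762.
\end{list}
\endgroup

\appendix
\section{Case of unbounded functions}\label{sec:unbounded}

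Theorem~\ref{thm:main} concerns a bounded function, whereas the theorem of Cogburn (1972) applies to square-integrable ones.
The same weight handles this case too, once $\theta$ is replaced by $i\theta$.
We now use L\'evy's continuity theorem: pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

\begin{theorem}
Assume (C1)--(C3), and replace $h$ by any measurable function $\Sv\to\R^d$ with $\pi(|h|^2)<\infty$.
Then \eqref{eq:Sigma} converges, and $N^{-1/2}\sum_{n=1}^N\{h(Y_n)-\pi(h)\}\to\mathcal N_d(0,\Sigma)$ in distribution for every initial state $x\in\Sv$.
\end{theorem}

\begin{proof}
Decreasing $\gamma$ if necessary, assume that $\gamma<1$.
The stochastic kernel $(K-\gamma\pi)/(1-\gamma)$ preserves $\pi$, so by Jensen's inequality it has norm at most $1$ on $L^1(\pi)$ and on $L^2(\pi)$.
Hence \eqref{eq:contract} holds in both norms.
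Thus \eqref{eq:Sigma} converges, $G$ maps each of the two spaces into itself, and \eqref{eq:poisson} holds in $L^1(\pi)$.

Define $\theta$, $\varphi$, $b$ and $Z_n$ as in Step 2, with $\pi(h)$ in place of $\AC$.
Then $\varphi,G\varphi\in L^2(\pi)$ and $b,Gb\in L^1(\pi)$.
For $u=i\theta\varphi-\theta^2b$ and $w=1+Gu$,
\begin{align*}
e^{i\theta\varphi}w-(1+u+Gu)
={}&\bigl(e^{i\theta\varphi}-1-i\theta\varphi+\tfrac12\theta^2\varphi^2\bigr)\\
&+i\theta\bigl(e^{i\theta\varphi}-1-i\theta\varphi\bigr)G\varphi
-\theta^2\bigl(e^{i\theta\varphi}-1\bigr)Gb .
\end{align*}
After division by $\theta^2$, the right-hand side tends to zero $\pi$-a.e.\ and is dominated by $\varphi^2+2|\varphi\,G\varphi|+2|Gb|$.
It is therefore $o(\theta^2)$ in $L^1(\pi)$.

Let $Tg=K(e^{i\theta\varphi}g)$ and $\lambda=1-\pi(b)/N$.
By \eqref{eq:poisson} and $\|w-1\|_1=O(\theta)$, we have $\|Tw-\lambda w\|_1=o(1/N)$.
The operator $T$ has norm at most $1$ on $L^1(\pi)$, and $|\lambda|^n\le e^{|\pi(b)|}$ for $n\le N$.
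A telescoping sum thus gives $\max_{n\le N}\|T^nw-\lambda^nw\|_1\to0$.
Consequently, $\pi(T^{N-k}1)\to e^{-\pi(b)}$ for each fixed $k$.

By the Markov property, $\E_x[e^{i\theta(Z_N-Z_k)}]=K^kT^{N-k}1(x)$.
Since $|T^{N-k}1|\le1$ everywhere, \eqref{eq:contract} in the supremum norm gives
\[
\bigl|\E_x[e^{i\theta Z_N}]-\pi(T^{N-k}1)\bigr|\le\E_x\bigl|e^{i\theta Z_k}-1\bigr|+2(1-\gamma)^k .
\]
Letting $N\to\infty$ and then $k\to\infty$, we obtain $\E_x[e^{i\theta Z_N}]\to\exp(-\frac12a\T\Sigma a)$.
This limit is at most $1$, so $a\T\Sigma a\ge0$, and L\'evy's theorem completes the proof.
\end{proof}

\begin{remark}[Consistency for integrable functions]
Consistency extends to every $\pi$-integrable $h$ by a standard argument; see Meyn and Tweedie (2009, chapter 17).
If $A$ is a shift-invariant event, the function $x\mapsto\Prob_x(A)$ is fixed by $K$ and hence is constant by \eqref{eq:contract}.
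By the Markov property, $A$ is then independent of $(Y_0,\dots,Y_n)$ for every $n$, so the constant is $0$ or $1$.
The stationary chain is therefore ergodic.
Birkhoff's theorem states that the averages of an integrable stationary ergodic sequence converge a.s.\ to its mean.
Thus the invariant event $\{N^{-1}\sum_{n=1}^Nh(Y_n)\to\pi(h)\}$ has probability one under $\Prob_\pi$, and hence under every $\Prob_x$.
\end{remark}

\end{document}
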